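\documentclass[reqno,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\var}{Var}

\title[Polynomials of Ising models via the magnetization]{Concentration for polynomials of contracting Ising models via the magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gheissari, Lubetzky and Peres (2017) showed that a degree-$d$ polynomial with bounded coefficients in the $N$ spins of a high-temperature Ising model fluctuates on the scale $N^{d/2}$, with tails $\exp(-c\,r^{2/d})$ up to a prefactor polynomial in $N$. G\"otze, Sambale and Sinulis (2018) removed the prefactor under Dobrushin's condition, using a log-Sobolev inequality. We give a short, self-contained proof of the full theorem, with explicit constants and no prefactor. It bounds each even moment of the polynomial by a moment of a single linear function, the magnetization of the associated ferromagnet, and needs no functional inequality and no induction on the degree.
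\end{abstract}

\maketitle

\section{Introduction}

Functions of weakly dependent random variables often concentrate as well as they would under independence, and the Ising model at high temperature is a standard test of this principle. Given real couplings $J_{ij}=J_{ji}$ with $J_{ii}=0$, the Ising model with no external field is the probability measure on $\Omega_N=\{\pm1\}^N$ defined by
\[
\pi(\sigma)=\cZ^{-1}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big)\,.
\]
We write $\tilde\pi$ for the \emph{associated ferromagnet}, whose couplings are $\{|J_{ij}|\}$, and $\tilde\cZ$ for its normalizing constant. The \emph{magnetization} is $M(\sigma)=\sum_{i=1}^N\sigma_i$, and $\rho$ denotes the Hamming distance on $\Omega_N$. As in~\cite{GLP}, high temperature is expressed through contraction.

\begin{definition*}
Let $0\le\theta<1$. A probability measure on $\Omega_N$ is \emph{$\theta$-contracting} if it is stationary for some Markov chain with the following two properties. Each step changes at most one spin, and whenever $\rho(\sigma,\sigma')=1$, the first steps $X_1,X_1'$ from $\sigma,\sigma'$ can be coupled so that $\E[\rho(X_1,X_1')]\le\theta$.
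\end{definition*}

Linear functions of such systems have Gaussian tails; see Marton~\cite{Marton96}, Samson~\cite{Samson} and Luczak~\cite{Luczak}. Quadratic forms on lattices were treated by Marton~\cite{Marton03}. For general degree $d$, Gheissari, Lubetzky and Peres~\cite[Theorem~1]{GLP} obtained the optimal order of the variance, and the optimal tails up to a prefactor $N^{d^2}$. They argue by induction on $d$, extending the polynomial from a set where its gradient is small and controlling the time at which the dynamics leaves that set. Independently, Daskalakis, Dikkala and Kamath~\cite{DDK} proved similar bounds using stopped martingales.

Under Dobrushin's condition~\eqref{eq:dobrushin}, the prefactor was removed by G\"otze, Sambale and Sinulis~\cite{GSS}. They pass from Marton's approximate tensorization of entropy to a log-Sobolev inequality, then to $L^p$ gradient estimates, and iterate these over higher-order differences. Adamczak \emph{et al.}~\cite{AKPS} combined the same gradient estimates with Lata{\l}a's bounds on Gaussian chaoses to get finer, multilevel inequalities.

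We give an elementary proof of the theorem of~\cite{GLP}, in the following form.

\begin{maintheorem}\label{thm:main}
Let $\alpha,K>0$ and let $d\ge1$ be an integer. Let $\pi$ be an Ising model on $N$ spins such that
\begin{equation}\label{eq:dobrushin}
\sum_j|J_{ij}|\le1-\alpha\quad\text{for all }1\le i\le N\,,
\end{equation}
or, more generally, such that $\tilde\pi$ is $(1-\frac\alpha N)$-contracting. If $f\in\R[\sigma_1,\ldots,\sigma_N]$ has total degree at most $d$ and coefficients in $[-K,K]$, then
\begin{equation}\label{eq:var}
\var_\pi(f)\le(50d/\alpha)^d\,K^2N^d\,,
\end{equation}
and for all $r>0$,
\begin{equation}\label{eq:tail}
\P_\pi\Big(N^{-d/2}\,\big|f-\E_\pi[f]\big|\ge r\Big)\le e^2\exp\bigg(-\frac{\alpha\,r^{2/d}}{750\,d\,K^{2/d}}\bigg)\,.
\end{equation}
\end{maintheorem}

This contains all of~\cite[Theorem~1]{GLP}, without the factor $N^{d^2}$. The proof rests on one inequality, valid at every temperature: for even $p$,
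\begin{equation}\label{eq:key}
\E_\pi[f^p]\le K^p\,\E_{\tilde\pi}\big[(1+M)^{dp}\big]\,.
\end{equation}
It reduces the theorem to the Gaussian behavior of $M$. We establish that behavior in \S\ref{sec:linear}, and prove~\eqref{eq:key} and Theorem~\ref{thm:main} in \S\ref{sec:general}. Neither section relies on an outside result.

\begin{remark}
The closest earlier argument is in~\cite{GLP} itself. There, Lemma~3.1 bounds the \emph{mean} of a polynomial of fixed degree by comparison with a power of $M$ under $\tilde\pi$, and is applied to the gradient of $f$ as one step of the proof. In~\cite[Remark~2.3]{AKPS} the same comparison bounds second moments of the derivatives of $f$, which is essentially the case $p=2$ of~\eqref{eq:key}. Our contribution is to apply the comparison to all even powers of $f$ itself, keeping track of the growth in $p$. This gives the tails at once, and gradients of $f$ never appear. The three lemmas used below are classical, and are credited where they occur.
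\end{remark}

\begin{remark}
The Hamiltonian in~\cite{GLP} is written as a sum over $i,j$, in which each pair is to be counted once, as above. (Otherwise~\eqref{eq:dobrushin} would admit low-temperature Curie--Weiss models, for which $\var_\pi(M)\asymp N^2$.) The distance denoted there by $\|\cdot\|_1$ is the graph distance $\rho$.
\end{remark}

\section{Concentration for linear functions}\label{sec:linear}

In this section we bound the moments of $M$ under $\tilde\pi$. We first check, by the usual coupling of the Glauber dynamics (see, e.g.,~\cite{LPW}), that the second hypothesis of Theorem~\ref{thm:main} covers the first.

\begin{lemma}\label{lem:dobrushin}
If~\eqref{eq:dobrushin} holds, then $\tilde\pi$ is $(1-\frac\alpha N)$-contracting.
\end{lemma}

\begin{proof}
Pick a uniform site $i$ and resample its spin from $\tilde\pi$ given the others, so that it becomes $+1$ with probability $\frac12+\frac12\tanh(\sum_j|J_{ij}|\sigma_j)$. This chain preserves $\tilde\pi$. If $\sigma,\sigma'$ differ only at $k$, use the same $i$ for both and couple the new spins optimally. When $i=k$ the disagreement disappears. When $i\ne k$ a second one appears with probability at most $|J_{ik}|$, as $\tanh$ is $1$-Lipschitz. Hence
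$\E[\rho(X_1,X_1')]\le1-\frac1N+\frac1N\sum_i|J_{ik}|\le1-\frac\alpha N$.
\end{proof}

Call $g:\Omega_N\to\R$ \emph{$b$-Lipschitz} if $|g(\sigma)-g(\sigma')|\le b\,\rho(\sigma,\sigma')$ for all $\sigma,\sigma'$, or equivalently for all $\sigma,\sigma'$ at distance one. The next proof iterates Hoeffding's lemma along the chain, a standard argument (cf.~\cite{DGW,Luczak,Ollivier}).

\begin{lemma}\label{lem:linear}
If $\tilde\pi$ is $(1-\frac\alpha N)$-contracting, then for every even $q\ge2$,
\begin{equation}\label{eq:M}
\|M\|_{L^q(\tilde\pi)}\le4\sqrt{qN/\alpha}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the transition kernel of the contracting chain, let $\theta=1-\frac\alpha N$, and let $g$ be $b$-Lipschitz. Start the chain at $\sigma$ and put $\psi(s)=\log\E[e^{sg(X_1)}]$. Then $\psi(0)=0$ and $\psi'(0)=Pg(\sigma)$. Moreover, $\psi''(s)$ is the variance of $g(X_1)$ under a tilted law, so it is at most $b^2$ because $|g(X_1)-g(\sigma)|\le b$. Thus $\psi(1)\le Pg(\sigma)+b^2/2$, and by stationarity,
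\[
\E_{\tilde\pi}[e^g]=\E_{\tilde\pi}[P(e^g)]\le e^{b^2/2}\,\E_{\tilde\pi}[e^{Pg}]\,.
\]
For $\sigma,\sigma'$ at distance one, the coupling gives $|Pg(\sigma)-Pg(\sigma')|\le b\,\E[\rho(X_1,X_1')]\le\theta b$. So $P^tg$ is $\theta^tb$-Lipschitz, and it converges to the constant $\E_{\tilde\pi}[g]$, which is its mean. Applying the last display to $g,Pg,P^2g,\ldots$ and using $\sum_{t\ge0}\theta^{2t}\le N/\alpha$, we get
\[
\E_{\tilde\pi}[e^g]\le\exp\Big(\E_{\tilde\pi}[g]+\frac{b^2N}{2\alpha}\Big)\,.
\]
Take $g=\lambda M$ with $\lambda>0$, so that $b=2\lambda$. The odd moments of $M$ vanish by the symmetry $\sigma\mapsto-\sigma$, whence
\[
\frac{\lambda^q}{q!}\,\E_{\tilde\pi}[M^q]\le\E_{\tilde\pi}[e^{\lambda M}]\le e^{2\lambda^2N/\alpha}\,.
\]
With $\lambda=\frac12\sqrt{q\alpha/N}$ and $q!\le q^q$, this yields $\|M\|_{L^q(\tilde\pi)}\le2\sqrt{e\,qN/\alpha}\le4\sqrt{qN/\alpha}$.
\end{proof}

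\section{Concentration for general polynomials}\label{sec:general}

To compare $\pi$ with $\tilde\pi$ we use a form of Griffiths' inequalities~\cite{Griffiths}, proved by Ginibre's method of duplicate variables~\cite{Ginibre}. Write $\sigma_A=\prod_{i\in A}\sigma_i$ for $A\subset\{1,\ldots,N\}$. Since $\sigma_i^2=1$, every product of spins has this form.

\begin{lemma}\label{lem:ginibre}
For all couplings $\{J_{ij}\}$ and every $A$, we have $|\E_\pi[\sigma_A]|\le\E_{\tilde\pi}[\sigma_A]$.
\end{lemma}

\begin{proof}
For either choice of sign, the substitution $\sigma'_i=\tau_i\sigma_i$ gives
\begin{align*}
\cZ\tilde\cZ\,\big(\E_{\tilde\pi}[\sigma_A]\pm\E_\pi[\sigma_A]\big)
&=\sum_{\sigma,\sigma'}(\sigma_A\pm\sigma'_A)\exp\Big(\sum_{i<j}\big(|J_{ij}|\sigma_i\sigma_j+J_{ij}\sigma'_i\sigma'_j\big)\Big)\\
&=\sum_{\tau}(1\pm\tau_A)\sum_\sigma\sigma_A\exp\Big(\sum_{i<j}\big(|J_{ij}|+J_{ij}\tau_i\tau_j\big)\sigma_i\sigma_j\Big)\,,
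\end{align*}
where $\sigma,\sigma',\tau$ range over $\Omega_N$. Here $1\pm\tau_A\ge0$ and $|J_{ij}|+J_{ij}\tau_i\tau_j\ge0$. Expanding the exponential in a power series thus leaves a nonnegative combination of sums $\sum_\sigma\sigma_B$, each of which equals $0$ or $2^N$.
\end{proof}

\begin{proposition}\label{prop:key}
For all couplings $\{J_{ij}\}$, every polynomial $f$ of total degree at most $d$ with coefficients in $[-K,K]$, and every even $p\ge2$, inequality~\eqref{eq:key} holds.
\end{proposition}

\begin{proof}
Set $\sigma_0=1$, so that $\sum_{i=0}^N\sigma_i=1+M$. Pad each monomial of $f$ with copies of $\sigma_0$ until it has $d$ factors, and list the factors in nondecreasing order of index. Giving all other index sequences the coefficient zero, we have
\[
f=\sum_{0\le i_1,\ldots,i_d\le N}a_{i_1,\ldots,i_d}\,\sigma_{i_1}\cdots\sigma_{i_d}\qquad\text{with }|a_{i_1,\ldots,i_d}|\le K\,.
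\]
Then $f^p$ is a sum of the same form with $dp$ indices, in which each coefficient is a product of $p$ of the $a$'s. Applying Lemma~\ref{lem:ginibre} to each term,
\[
\E_\pi[f^p]\le K^p\sum_{0\le i_1,\ldots,i_{dp}\le N}\E_{\tilde\pi}[\sigma_{i_1}\cdots\sigma_{i_{dp}}]=K^p\,\E_{\tilde\pi}\big[(1+M)^{dp}\big]\,.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:var}}}]
By Lemma~\ref{lem:dobrushin}, under either hypothesis $\tilde\pi$ is $(1-\frac\alpha N)$-contracting, and in particular $\alpha\le N$. For even $p\ge2$, Proposition~\ref{prop:key} and~\eqref{eq:M} with $q=dp$ give
\begin{equation}\label{eq:moments}
\|f\|_{L^p(\pi)}\le K\big(1+\|M\|_{L^{dp}(\tilde\pi)}\big)^d\le K\,(25\,dpN/\alpha)^{d/2}\,.
\end{equation}
Since $\var_\pi(f)\le\E_\pi[f^2]$, the case $p=2$ proves~\eqref{eq:var}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:tail}}}]
Put $u=\alpha(r/K)^{2/d}/(750d)$, so that the claimed bound is $e^{2-u}$. We may assume $u\ge2$. Let $p$ be the largest even integer with $p\le u$. By~\eqref{eq:moments} and $4e^2<30$,
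\[
N^{-d/2}\,\big\|f-\E_\pi[f]\big\|_{L^p(\pi)}\le2K\,(25\,du/\alpha)^{d/2}=\frac{2r}{30^{d/2}}\le\frac re\,.
\]
By Markov's inequality for the $p$-th moment, the probability in~\eqref{eq:tail} is at most $e^{-p}\le e^{2-u}$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{An application beyond the contracting regime}

Contraction entered \S\ref{sec:general} only through~\eqref{eq:M} and the bound $\alpha\le N$, so any other estimate on the moments of $M$ can take its place. For instance, Newman~\cite{Newman} proved that every ferromagnetic Ising model $\tilde\pi$ with no external field satisfies
\begin{equation}\label{eq:newman}
\E_{\tilde\pi}[M^{2k}]\le(2k-1)!!\,\big(\E_{\tilde\pi}[M^2]\big)^k\qquad\text{for all integers }k\ge1\,.
\end{equation}

\begin{theorem}
Let $\{J_{ij}\}$ be arbitrary couplings, and let $\chi=N^{-1}\E_{\tilde\pi}[M^2]$ be the susceptibility of the associated ferromagnet. Then every $f$ as in Theorem~\ref{thm:main} satisfies \eqref{eq:var}--\eqref{eq:tail} with $\alpha=1/\chi$.
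\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ginibre}, $\E_{\tilde\pi}[\sigma_i\sigma_j]\ge0$ for all $i,j$, so $\chi\ge1$ and $\alpha\le1\le N$. By~\eqref{eq:newman}, $\|M\|_{L^q(\tilde\pi)}\le\sqrt{q\chi N}$ for even $q\geq 2$, which implies~\eqref{eq:M}. Hence~\eqref{eq:moments} holds, and both bounds follow from it as before.
\end{proof}

For ferromagnets, the example $f=M$ shows that bounded $\chi$ is also necessary for these estimates to hold with constants independent of $N$. A related criterion, which bounds the log-Sobolev constant of a ferromagnet in terms of its susceptibility and the norm of its coupling matrix, is due to Bauerschmidt and Dagallier~\cite{BD}.

\end{document}
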